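# The depth of deep optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep optimal stopping represents each exercise decision by a ReLU network whose depth is fixed in advance. We show that, already for Bermudan max-call options in the Black–Scholes model, such networks cannot overcome the curse of dimensionality unless the circuit classes $\mathsf{TC}^0$ and $\mathsf{NC}^1$ coincide. This holds for every depth and arbitrary real weights. We also prove a converse. Networks of fixed depth and quasi-polynomial size exist for all these options if and only if Boolean formulas have threshold circuits of fixed depth and quasi-polynomial size. With polylogarithmic depth, quasi-polynomial size suffices unconditionally.

## 1 Introduction

We study the size of the neural networks needed to solve a stopping problem $\sup_\tau \mathbb E\,g(\tau,S_\tau)$ to accuracy $\varepsilon$, where $(S_n)_{n=0}^N$ is a Markov process in $\mathbb R^d$. Becker, Cheridito and Jentzen [2] use one network for the decision at each date. They prove that any depth $I\ge2$ reaches any accuracy if the layers are wide enough. With $I=3$, they price Bermudan max-call options on up to 500 assets. Their proof gives no bound on the width. This leaves open whether some fixed depth overcomes the curse of dimensionality, in the sense that a number of nodes polynomial in $d$, $N$ and $1/\varepsilon$ is sufficient.

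The known bounds point towards a positive answer. European prices can be approximated with networks of polynomial size; see, e.g., [10]. Gonon [8] proved this for Bermudan prices with a fixed number of dates, using networks that gain layers with each date; see [20] for dual martingales. For rewards in $[0,1]$, Goldberg and Chen [7] need only $O(1/\varepsilon)$ nested conditional expectations, at a cost of $e^{O(1/\varepsilon^2)}N^{O(1/\varepsilon)}$. Lower bounds are available for one hidden layer [5] and, at larger depths, for rapidly oscillating functions [9, 17]. For well-behaved functions, depth separation is tied to open problems on threshold circuits [18]. The conjecture $\mathsf{TC}^0\neq\mathsf{NC}^1$ has been used in this way for transformers [13]. These lower bounds concern target functions or computational tasks that can be designed freely. A max-call option offers no such freedom, since its payoff and the form of its dynamics are prescribed.

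In this paper we show that exercising a max-call option is nevertheless as hard as evaluating an arbitrary Boolean formula and, up to quasi-polynomial changes in size, no harder. Let $\mathrm{Net}_I(s)$ be the number of nodes needed at depth $I$ when $d,N,1/\varepsilon\le s$. Let $\mathrm{Thr}_k(s)$ be the size that threshold circuits of depth $k$ need for formulas of size $s$. We prove
$$
\mathrm{Thr}_{O(I)}(s)\le \big(s\,\mathrm{Net}_I(s^{O(1)})\big)^{O(I)}
\qquad\text{and}\qquad
\mathrm{Net}_{k+2}(s)\le 2(k+1)\,\mathrm{Thr}_k\big(e^{O(\log^3 s)}\big).
$$
By the first inequality, the question above has a negative answer unless $\mathsf{TC}^0=\mathsf{NC}^1$. Together, the two inequalities show that its quasi-polynomial version is equivalent to an open problem of circuit complexity. The obstruction comes from early exercise: a European max-call price is an average of maxima, which can be approximated at fixed depth.

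Section 2 introduces the options, networks and circuits. In Section 3 we prove the lower bound. We construct a stopping problem whose continuation region is a tree of corridors, along which backward induction multiplies permutations. We then realize this problem as the first-order deviation of a max-call payoff from a martingale. In Section 4 we prove the upper bound by improving soft stopping decisions in $O(\log^2 s)$ rounds, and we state the consequences of the two bounds.

## 2 Stopping networks and threshold circuits

### 2.1 Bermudan max-call options

Consider asset prices
$$
S^i_t=S^i_0\exp\big([r-\delta_i-\sigma_i^2/2]t+\sigma_iW^i_t\big),\qquad i=1,\dots,d,
$$
where the $W^i$ are Brownian motions with constant correlations. The exercise dates are $t_n=n/N$, $n=0,\dots,N$. For every process, we abbreviate the time index $t_n$ by $n$. The reward is
$$
g(n,x)=e^{-rt_n}\Big(\max_{1\le i\le d}x^i-1\Big)^+ .
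$$
We call the option *standard* if $r,\delta_i\in[0,1]$, $\sigma_i\in(0,1]$ and $S_0^i\in[1/2,4]$.

As in [2], a *network of depth $I\ge 2$* is a function
$$
f=1_{[0,\infty)}\circ a_I\circ\varphi\circ a_{I-1}\circ\dots\circ\varphi\circ a_1,
$$
where the $a_i$ are affine maps with arbitrary real coefficients and $\varphi$ takes positive parts of all components. Its *size* is the number of hidden nodes. Networks $f_0,\dots,f_{N-1}$, together with $f_N\equiv1$, define the stopping time
$$
\tau=\min\{n: f_n(S_n)=1\}. \tag{1}
$$
A stopping time is *$\varepsilon$-optimal* if its expected reward is within $\varepsilon$ of the supremum.

For $s\ge2$, let $\mathrm{Net}_I(s)$ be the least $q$ with the following property: every standard option with $d,N\le s$ has a $1/s$-optimal stopping time (1) whose networks have depth $I$ and size at most $q$. The networks may depend on the option in any way, so the cost of training plays no role.

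### 2.2 Threshold circuits

A *threshold gate* maps bits $y_1,\dots,y_n$ to $1_{\{\sum_i w_iy_i\ge w_0\}}$. The size of a circuit of such gates is the number of its gates and inputs. A *formula* is a binary tree of AND and OR gates whose leaves are input bits or their negations. Its size is the number of leaves. For $k\ge2$, let $\mathrm{Thr}_k(s)$ be the least $q$ such that every formula of size at most $s$ is computed by a threshold circuit of depth at most $k$ and size at most $q$.

The class $\mathsf{NC}^1$ consists of the families of Boolean functions with formulas of polynomial size. The class $\mathsf{TC}^0$ consists of those with threshold circuits of constant depth and polynomial size. Both are understood in the non-uniform sense. We use the following facts; see [19] for background.

* **(F1)** The sum and the maximum of $n$ integers with $n$ bits, and the comparison of two of them, are in $\mathsf{TC}^0$ [4].
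* **(F2)** Threshold circuits of constant depth and size $q$ can be converted into Boolean circuits of fan-in two and depth $O(\log q)$ [16, 19].
* **(F3)** Let $\mathbb G$ be the alternating group on five points. It has 60 elements, and we denote its identity by $e$. For every formula of size $s$ there is a product of $s^{O(1)}$ elements of $\mathbb G$, each determined by a single input bit, which equals $e$ exactly when the formula is false [1].

By (F2), $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, and the inclusion is conjectured to be strict. The next lemma is due to Maass [14]. We recall the argument because it is what allows unrestricted weights.

**Lemma 1.** *On $\{0,1\}^n$, a network of depth $I$ and size $q$ agrees with a threshold circuit of depth $O(I)$ and size $(n+q)^{O(I)}$.*

*Proof.* Unfold the network into a tree, and use positive homogeneity to move the weights towards the inputs. The argument of each node is then an affine function of the input plus a sum of the outputs of its children with signs $\pm1$. Collect the coefficients of these affine functions in $\theta\in\mathbb R^P$, where $P\le(n+q)^{O(I)}$.

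For every Boolean input and every node, including the output, record whether the argument is negative. Given this pattern, each argument is a linear form in $\theta$ with coefficients in $\{0,\pm1\}$. After rescaling, $\theta$ solves a system in which each form is required to be either $\ge0$ or $\le-1$. By induction over the layers, every solution produces the same pattern. Cramer's rule, applied to a minimal face of the solution set, yields an integer solution with entries bounded by $P!$ in absolute value. With these weights, each layer can be evaluated in constant depth by (F1). $\square$

## 3 Lower bound

Let $m=2^L$ be sufficiently large. In this section, a quantity is called *polynomial* if it is at most $m^c$ for an absolute constant $c$.

Let $Z$ and $X^{j,a}$, for $1\le j\le m$ and $a\in\mathbb G$, be the components of a standard Brownian motion with respect to a filtration $(\mathcal F_t)$. Stopping times refer to $(\mathcal F_n)_{n=0}^N$. An array $x=(x^{j,a})$ without ties encodes a word $a(x)\in\mathbb G^m$, whose $j$-th letter is the position of the largest entry in row $j$. For $a\in\mathbb G^m$, set
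$$
\chi(a)=1_{\{a_1\cdots a_{m/2}=e\ \text{ and }\ a_{m/2+1}\cdots a_m=e\}} .
$$
We will force a near-optimal stopping decision to compute $\chi(a(X))$.

### 3.1 Expressing group products in terms of stopping decisions

**The tree.** We define a rooted tree with levels $0,\dots,L$. A vertex at level $k<L$ carries a label $(B,b',b'')$, where $B$ is a block of $2^{L-k}$ consecutive indices and $b',b''\in\mathbb G$. The vertex is *true* for a word if the products of the letters over the left half $B'$ and the right half $B''$ of $B$ are $b'$ and $b''$, respectively.

The root $o$ has label $(\{1,\dots,m\},e,e)$. For $k\le L-2$, a vertex has 120 children, with labels
$$
(B',b,b^{-1}b')\quad\text{and}\quad(B'',b,b^{-1}b''),\qquad b\in\mathbb G.
$$
For $k=L-1$ and $B=\{j,j+1\}$, it has two children, which are leaves labelled $(j,b')$ and $(j+1,b'')$. A leaf $(j,b)$ is true if $a_j=b$. Thus the root is true exactly when $\chi(a)=1$, and
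$$
\text{a true inner vertex has exactly two true children, while a false one has at most one.} \tag{2}
$$
We write $|v|$ for the level of $v$.

**Gates and corridors.** Let $\alpha$ be a positive integer, which will be fixed in Lemma 3. Put
$$
\ell_k=10^{-4k}m^{-\alpha},\qquad N=(m/\ell_L)^2,\qquad n_L=N,\qquad n_k=n_{k+1}-N\ell_k^2 .
$$
Then $1-t_{n_0}\le2\ell_0^2\le1/2$. Give the root the center $z_o=0$. If $|v|=k$, give the $i$-th child of $v$ the center $z_v+8i\ell_{k+1}$. The *gate* and the *corridor* of $v$ are
$$
J_v=[z_v-\ell_k/10,\ z_v+\ell_k/10]\qquad\text{and}\qquad K_v=[z_v-3\ell_k,\ z_v+3\ell_k].
$$
The corridors of the children of $v$ lie in $J_v$. Different corridors of level $k$ are at least $2\ell_k$ apart.

Let $v_0=o,\dots,v_k=v$ be the branch leading to $v$. Denote by $E_v$ the event that

* $Z_{n_i}\in J_{v_i}$ for all $i\le k$, and
* $Z_n\in K_{v_i}$ whenever $i<k$ and $n_i<n<n_{i+1}$.

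Set $p_v=\mathbb P[E_v\mid E_o]$.

For $|v|=k<L$, let $\kappa_v(z,\cdot)$ be the density of $Z_{n_{k+1}}$ given $Z_{n_k}=z$, restricted to paths that lie in $K_v$ at all intermediate dates. A Brownian bridge of duration $\ell_k^2$ between two points of $J_v$ leaves $K_v$ with probability at most $2e^{-2\cdot2.9^2}$. Since $e^{-1/50}(1-2e^{-2\cdot 2.9^2})>0.98$, we obtain
$$
0.98\le\sqrt{2\pi}\,\ell_k\,\kappa_v(z,z')\le1\qquad\text{for } z,z'\in J_v. \tag{3}
$$
In particular, $p_w\ge10^{-6}p_v$ for each child $w$ of $v$. So the polynomial number $M=3\cdot10^{6L}$ satisfies $M\ge3/p_v$ for all $v$.

**Tolls.** The holder pays a toll $c_n(Z_n)$ for continuing at date $n$. For $k<L$, define the *wall* at date $n_k$ as the complement of the gates of level $k$. At dates strictly between $n_k$ and $n_{k+1}$, define it as the complement of the corridors of level $k$. We set $c_n=M$ on the wall, and
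$$
c_{n_k}=\theta_v:=3\cdot2^{k-L}/p_v\quad\text{on } J_v,\qquad |v|=k<L.
$$
All other tolls are zero.

**The prize.** We would like to pay $1/p_w$ at the gate of each true leaf $w$. However, a max-call payoff is convex in the log-prices, and the indicator of a letter is not convex. We therefore add the same convex function to all these indicators and work near one of its level sets.

Let $\omega=10^{-4}/m$ and $Q(x)=\sum_{i=1}^m\max_a x^{i,a}$. For a leaf $w$ labelled $(j,b)$, define
$$
Q_w^i(x)=\max_{a\in\mathbb G}\big(x^{i,a}+\omega1_{\{(i,a)=(j,b)\}}\big),
\qquad
F(z,x)=\frac{\sum_{i=1}^mQ_w^i(x)-q^*}{\omega p_w}\quad\text{for } z\in J_w .
$$
Outside the gates of the leaves, set $F=0$.

It remains to choose the constant $q^*$. Let $\Sigma$ be the set of arrays $x$ such that $|Q(x)-q^*|\le\omega/(8mM)$ and, in each row, the largest entry exceeds all others by more than $\omega$. The second condition fails for $X_{n_0}$ with probability at most $\binom{60}{2}m\omega<1/4$. Moreover, $\mathbb P[|Q(X_{n_0})|>240m]\le1/4$. By the pigeonhole principle, there is a $q^*\in[-240m,240m]$ for which $1/\mathbb P[X_{n_0}\in\Sigma]$ is polynomial.

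For $x\in\Sigma$, one has $\sum_iQ^i_w(x)=Q(x)+\omega1_{\{w\text{ is true for }a(x)\}}$. Hence
$$
\big|F(z,x)-1_{\{w\text{ is true for }a(x)\}}/p_w\big|\le\frac1{8m}\qquad\text{for } x\in\Sigma,\ z\in J_w. \tag{4}
$$

Our auxiliary stopping problem has the rewards
$$
\Pi_n=-1_{\{n<n_0\}}-\sum_{j<n}c_j(Z_j)+1_{\{n=N\}}F(Z_N,X_{n_0}).
$$
Define
$$
\mathcal R=\{Z_{n_0}\in J_o,\ X_{n_0}\in\Sigma\}\qquad\text{and}\qquad\varepsilon_0=\frac{\mathbb P[\mathcal R]}{28800\,m}.
$$
Since $Z$ and $X$ are independent,
$$
\varepsilon_0\ge\ell_0\,m^{-\beta} \tag{5}
$$
for an absolute constant $\beta$ that does not depend on $\alpha$.

**Proposition 2.** *If $\tau$ is $\varepsilon_0$-optimal for $\Pi$, then*
$$
\mathbb P\big[\tau<n_0\ \text{ or }\ 1_{\{\tau>n_0\}}\ne\chi(a(X_{n_0}))\ \big|\ \mathcal R\big]\le\frac1{14400}.
$$

*Proof.* Fix a word, and first consider the rewards
$$
\Pi^*_n=-\sum_{|v|<L}\theta_v1_{E_v}1_{\{n>n_{|v|}\}}+1_{\{n=N\}}\sum_{w\text{ true leaf}}1_{E_w}/p_w,\qquad n\ge n_0 .
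$$
Here nothing is gained by stopping strictly between two dates $n_k$ and $n_{k+1}$. On $E_v$, the optimal additional reward from date $n_{|v|}$ onwards is therefore $u_v(Z_{n_{|v|}})$, where $u_w=1_{\{w\text{ true}\}}/p_w$ for leaves and, for inner vertices,
$$
u_v=(C_v-\theta_v)^+,\qquad C_v(z)=\sum_{w\text{ child of }v}\int_{J_w}\kappa_v(z,z')u_w(z')\,dz' .
$$

We claim that $\mu_v:=\mathbb E[u_v(Z_{n_{|v|}})1_{E_v}\mid E_o]$ satisfies
$$
\mu_v=2^{|v|-L}\,1_{\{v\text{ true}\}} . \tag{6}
$$
This holds for leaves. Let $|v|=k<L$, assume (6) for the children of $v$, and let $\nu$ be the number of true children. By the Markov property,
$$
\mathbb E[C_v(Z_{n_k})1_{E_v}\mid E_o]=\sum_{w\text{ child of }v}\mu_w=2\nu\,2^{k-L}.
$$
By (3), $C_v(z)\ge0.98\,C_v(z')$ for all $z,z'\in J_v$. Thus $p_vC_v$ lies between $0.98\cdot2\nu2^{k-L}$ and $2\nu2^{k-L}/0.98$. In view of (2), on the whole gate $J_v$,
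$$
p_v(C_v-\theta_v)\ \begin{cases}\ge\ \ \,0.9\cdot2^{k-L}&\text{if $v$ is true,}\\ \le-0.9\cdot2^{k-L}&\text{if $v$ is false.}\end{cases} \tag{7}
$$
In the second case $u_v=0$. In the first case $u_v=C_v-\theta_v$, which gives $\mu_v=(4-3)2^{k-L}$. This proves (6). Since (6) is exact, the error in (3) does not accumulate over the levels.

Next we compare $\Pi$ with $\Pi^*$ on $\mathcal R$, for the word $a(X_{n_0})$. Let $\mathcal E$ be the event that all steps of $Z$ after date $n_0$ have length at most $\ell_L$. It is independent of $\mathcal F_{n_0}$, and $\mathbb P[\mathcal E^c]\le2Ne^{-m^2/2}$. On $\mathcal E$, a path follows a single branch for as long as it avoids the walls. A holder who continues at a wall pays $M$, which exceeds every $1/p_w$. So by (4), for every stopping time $\sigma>n_0$,
$$
\Pi_\sigma\le\Pi^*_\sigma+\frac1{8m}\qquad\text{on }\mathcal R\cap\mathcal E.
$$
If $\sigma$ is not later than the first visit to a wall, then also $\Pi_\sigma\ge\Pi^*_\sigma-1/(8m)$ on this event. Truncating $\sigma$ at that visit does not change $\Pi^*_\sigma$. On $\mathcal R\setminus\mathcal E$, both rewards are bounded by $(N+2)M$ in absolute value.

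Let $U=\operatorname{ess\,sup}_{\sigma>n_0}\mathbb E[\Pi_\sigma\mid\mathcal F_{n_0}]$. For large $m$, the comparison shows that $U$ is within $1/(4m)$ of $C_o(Z_{n_0})-\theta_o$ on $\mathcal R$. By (7), we have on $\mathcal R$ that $U\ge1/(2m)$ if the root is true and $U\le-1/(2m)$ if it is false.

Finally, $\Pi_{n_0}=0$ and $\Pi_n=-1$ for $n<n_0$. So the optimal value is $\mathbb E\,U^+$, and
$$
\varepsilon_0\ge\mathbb E\,U^+-\mathbb E\,\Pi_\tau\ge\mathbb P[\tau<n_0]+\mathbb E\big[U^+1_{\{\tau=n_0\}}\big]+\mathbb E\big[U^-1_{\{\tau>n_0\}}\big].
$$
The conditional probability in the statement is therefore at most $2m\varepsilon_0/\mathbb P[\mathcal R]=1/14400$. $\square$

### 3.2 Markovian rewards

We say that functions $h_0,\dots,h_N$ of $(z,x)$ have *complexity at most $A$* if $N\le A$, $60m\le A$ and the following holds. For each $n$, the real line splits into at most $A$ intervals, with a single interval for $n=0$. On each interval,
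$$
h_n(z,x)=\max_b\big(u_b(z)+\gamma_bx^{\iota_b}\big). \tag{8}
$$
Here $b$ takes at most $A$ values, $x^{\iota_b}$ is a coordinate of $x$, and $|u_b|$, $|\gamma_b|$ and the Lipschitz constant of $u_b$ are at most $A$.

**Lemma 3.** *For a suitable absolute constant $\alpha$, there are functions $h_n$ of polynomial complexity and a number $\Gamma$ such that, for all stopping times $\tau$,*
$$
\big|\mathbb E\,h_\tau(Z_\tau,X_\tau)-\Gamma-\mathbb E\,\Pi_\tau\big|\le\varepsilon_0/8 .
$$

*Proof.* Let $\Gamma_n(z)=\mathbb E[\sum_{j\ge n}c_j(Z_j)\mid Z_n=z]$ and $\Gamma=\Gamma_0(0)$. For $n<N$, put
$$
h_n(z,x)=\Gamma_n(z)-1_{\{n<n_0\}}.
$$
The function $\Gamma_n$ is bounded by $NM$. It is the sum of the step function $c_n$ and a Gaussian convolution with Lipschitz constant at most $N^{3/2}M$. The tree has polynomially many vertices, so these $h_n$ have the required form.

To define $h_N$, cut the gate of each leaf $w$ into periods of equal length $\rho$. Cut each period into $m$ equal pieces. On the $i$-th piece, set
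$$
h_N(z,x)=\frac{mQ^i_w(x)-q^*}{\omega p_w}.
$$
Outside these gates, set $h_N=0$. Then $h_N$ has the form (8), and $h_N(\cdot,x)-F(\cdot,x)$ integrates to zero over every period.

The process $\sum_{j<n}c_j(Z_j)+\Gamma_n(Z_n)$ is a martingale. The expression to be estimated therefore equals
$$
\Big|\mathbb E\Big[1_{\{\tau=N\}}\big(h_N(Z_N,X_N)-F(Z_N,X_{n_0})\big)\Big]\Big|.
$$
Since $h_N$ vanishes for $z\notin J_o$, and $Z$ is independent of $X$,
$$
\mathbb E\,|h_N(Z_N,X_N)-h_N(Z_N,X_{n_0})|\le\ell_0\cdot\frac{mM}{\omega}\cdot60\sqrt2\,\ell_0 .
$$
This bound is quadratic in $\ell_0$, whereas (5) is linear. Hence an absolute choice of $\alpha$ makes it at most $\varepsilon_0/16$.

The event $\{\tau=N\}$ belongs to $\mathcal F_{N-1}$, and the conditional density of $Z_N$ has total variation at most $\sqrt N$ as a function on $\mathbb R$. Subtracting a constant from this density on each period gives
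$$
\big|\mathbb E[(h_N-F)(Z_N,X_{n_0})\mid\mathcal F_{N-1}]\big|\le2\rho\sqrt N\,\sup_z|h_N(z,X_{n_0})| .
$$
The supremum has a polynomial expectation that does not depend on $\rho$. So a polynomial choice of $1/\rho$ makes this second error at most $\varepsilon_0/16$ in mean. $\square$

### 3.3 Approximation with max-call options

The next result shows that all rewards of the form (8) occur in max-call options, up to a martingale and a change of scale.

**Proposition 4.** *There is an absolute constant $c$ with the following property. If $h_0,\dots,h_N$ have complexity at most $A$ and $0<\eta\le A^{-c}$, then there is a standard option with $d\le\eta^{-2}$ assets such that, for all stopping times $\tau$,*
$$
\big|\mathbb E\,g(\tau,S_\tau)-2-\eta\,\mathbb E\,h_\tau(Z_\tau,X_\tau)\big|\le(N+1)\eta^{5/4}.
$$
*Each price $S^i_t$ is a function of $t$, $Z_t$ and at most one coordinate of $X_t$.*

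*Proof.* Put $R=3\sqrt{\log(1/\eta)}$. We write $u\lesssim v$ if $u\le(Ae^R)^Cv$ for an absolute constant $C$. If $c$ is large enough, each of the finitely many such factors below is smaller than $\eta^{-1/4}$.

Let
$$
G(t,z)=\sum_{v\in\{0,1/4,1/2\}}e^{vz-v^2t/2},\qquad\phi=\log G .
$$
Then $G(t,Z_t)$ is a martingale starting from 3. The Hessian of $\phi$ is the covariance matrix of the three points $(-v^2/2,v)$ under the weights $e^{vz-v^2t/2}/G$. These points are not collinear. On $[0,1]\times[-R,R]$, each weight is at least $e^{-R}/3$. So on this rectangle the eigenvalues of the Hessian lie in $[\kappa,1]$ for some $\kappa$ with $1/\kappa\lesssim1$.

*The assets.* Consider the grid points $p=(t_n,\zeta)$ with $0\le n\le N$ and $\zeta\in\eta\mathbb Z\cap[-R,R]$. Let $T_p\le\phi$ be the tangent plane of $\phi$ at $p$. For each $p$ and each term $b$ in the representation (8) of $h_n$ at $\zeta$, introduce the asset
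$$
S^{p,b}_t=\exp\Big(T_p(t,Z_t)+\frac{\eta}{G(p)}\big(u_b(\zeta)+\gamma_bX_t^{\iota_b}\big)\Big).
$$
There are $\lesssim1/\eta$ assets. They follow a Black–Scholes model with $r=0$ and
$$
\sigma^2=\phi_z(p)^2+\frac{\eta^2\gamma_b^2}{G(p)^2},\qquad
\delta=-\phi_t(p)-\frac{\sigma^2}2=\frac12\phi_{zz}(p)-\frac{\eta^2\gamma_b^2}{2G(p)^2}.
$$
The last equality uses $G_t+G_{zz}/2=0$. Since $0<\phi_z<1/2$ and $\kappa\le\phi_{zz}\le1$, both $\sigma$ and $\delta$ lie in $(0,1]$. Moreover, $T_p(0,0)$ is the entropy of the three weights, so it lies in $[0,\log3]$. Hence the initial prices lie in $[1/2,4]$, and the option is standard.

*The reward.* Fix $n$, and suppose first that $|Z_n|\le R$ and $\|X_n\|_\infty\le R$. We have
$$
\log\max_iS^i_n=\max_{p=(t_j,\zeta)}\Big(T_p(t_n,Z_n)+\eta\,\frac{h_j(\zeta,X_n)}{G(p)}\Big). \tag{9}
$$
The second term is $\lesssim\eta$ in absolute value. The first satisfies
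$$
\frac\kappa2|p-(t_n,Z_n)|^2\le\phi(t_n,Z_n)-T_p(t_n,Z_n)\le\frac12|p-(t_n,Z_n)|^2 .
$$
Some grid point lies within distance $\eta$ of $(t_n,Z_n)$. Comparison with this point has two consequences.

First, $|\max_iS^i_n-G(t_n,Z_n)|\lesssim\eta$. Since $G(t_n,Z_n)\ge1+e^{-R}$, the option is in the money. Therefore
$$
\Delta_n:=\big|g(n,S_n)-G(t_n,Z_n)+1-\eta h_n(Z_n,X_n)\big|\lesssim\eta .
$$

Second, every maximizer in (9) lies within a deterministic distance $\varrho$ of $(t_n,Z_n)$, where $\eta\le\varrho\lesssim\eta^{1/2}$. Since $\varrho<1/N$, its time coordinate is $t_n$. Suppose in addition that $Z_n$ is farther than $\varrho$ from the endpoints of the intervals of $h_n$. Then $h_n(\cdot,X_n)/G(t_n,\cdot)$ has Lipschitz constant $\lesssim1$ on $[Z_n-\varrho,Z_n+\varrho]$. It follows that
$$
\Big|\log\max_iS^i_n-\phi(t_n,Z_n)-\eta\,\frac{h_n(Z_n,X_n)}{G(t_n,Z_n)}\Big|\lesssim\eta^{3/2}.
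$$
Exponentiating gives $\Delta_n\lesssim\eta^{3/2}$. The additional assumption fails with probability at most $2A\varrho\sqrt N\lesssim\eta^{1/2}$.

It remains to consider the event that $|Z_n|>R$ or $\|X_n\|_\infty>R$. It has probability at most $2(A+1)\eta^{9/2}$. The bound
$$
\max_iS^i_n\le G(t_n,Z_n)\exp\big(\eta A(1+\|X_n\|_\infty)\big)
$$
shows that $\mathbb E\,\Delta_n^2\lesssim1$. By the Cauchy–Schwarz inequality, this event contributes $\lesssim\eta^{9/4}$ to $\mathbb E\,\Delta_n$.

Altogether, $\mathbb E\,\Delta_n\lesssim\eta^{3/2}$, and thus $\mathbb E\,\Delta_n\le\eta^{5/4}$. The claim follows by summing over $n$ and using $\mathbb E\,G(t_\tau,Z_\tau)=3$. $\square$

### 3.4 From stopping decisions to circuits

A near-optimal decision only has to be right on most paths. To obtain a circuit that is right on every input, we use the randomization of group products due to Kilian [12].

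**Theorem 5.** *There is an absolute integer $c$ such that, for all $I\ge2$ and $s\ge2$,*
$$
\mathrm{Thr}_{cI}(s)\le\big(s\,\mathrm{Net}_I(s^c)\big)^{cI}.
$$

*Proof.* Apply Proposition 4 to the functions of Lemma 3. Choose $\eta$ such that $1/\eta$ is polynomial and $(N+1)\eta^{1/4}\le\varepsilon_0/8$. This gives a standard option with
$$
\big|\mathbb E\,g(\tau,S_\tau)-2-\eta\Gamma-\eta\,\mathbb E\,\Pi_\tau\big|\le\eta\varepsilon_0/4\qquad\text{for all }\tau. \tag{10}
$$
The prices are Markov with respect to $(\mathcal F_n)$. So the value of the option is the same for this filtration as for the one generated by the prices.

The number $s'=\max\{d,N,2/(\eta\varepsilon_0)\}$ is polynomial. We may assume $q=\mathrm{Net}_I(s')<\infty$. Let $f_0,\dots,f_{N-1}$ be networks of depth $I$ and size at most $q$ that define a $1/s'$-optimal stopping time. By (10), this stopping time is $\varepsilon_0$-optimal for $\Pi$. Proposition 2 then gives
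$$
\mathbb P\big[1-f_{n_0}(S_{n_0})\ne\chi(a(X_{n_0}))\ \big|\ \mathcal R\big]\le\frac1{14400}. \tag{11}
$$

Draw $(z,x)$ from the law of $(Z_{n_0},X_{n_0})$ given $\mathcal R$. For $a\in\mathbb G^m$, define the array $x[a]$ by
$$
x[a]^{j,b}=x^{j,\;a_j(x)a_j^{-1}b}.
$$
It encodes the word $a$. Let $\Phi(a)$ be the value of $1-f_{n_0}$ at the prices corresponding to $(z,x[a])$.

For fixed $(z,x)$, each of these prices depends on at most one letter of $a$. It is therefore a linear function of the $60m$ bits $1_{\{a_j=b\}}$. By Lemma 1, $\Phi$ is computed from these bits by a threshold circuit of depth $O(I)$ and size $(m+q)^{O(I)}$.

The law of $(z,x)$ is invariant under permutations within the rows of $x$. So if $a$ is uniform and independent of $(z,x)$, then $(z,x[a])$ has the same law as $(z,x)$. Hence (11) says that $\mathbb P[\Phi(a)\ne\chi(a)]\le1/14400$.

Now fix an arbitrary $u\in\mathbb G^{m/2}$. Set
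$$
a_j=b_{j-1}^{-1}u_jb_j,\qquad 1\le j\le m/2,
$$
where $b_0=b_{m/2}=e$ and the other $b_j$ are independent and uniform. Independently, choose the second half of $a$ uniformly among the words with product $e$. Then $\chi(a)=1_{\{u_1\cdots u_{m/2}=e\}}$. Moreover, $a$ is uniform on a subset of $\mathbb G^m$ of density $1/3600$. So $\Phi(a)$ differs from this indicator with probability at most $1/4$.

Take the majority of $17m+1$ independent repetitions. By Hoeffding's inequality, it is wrong with probability at most $e^{-17m/8}<60^{-m/2}$. Hence one choice of all the random variables is right for every $u$. For that choice, the bits of $a$ are constants or bits of $u$. We have obtained a threshold circuit of depth $O(I)$ and size $(m+q)^{O(I)}$ that decides whether $u_1\cdots u_{m/2}=e$.

By (F3), every formula of size at most $s$ reduces to this problem with $m\le s^{O(1)}$, after padding the product with copies of $e$. Since $\mathrm{Net}_I$ is nondecreasing, the theorem follows. $\square$

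**Remark 6.** In [2], the reward is fed to the networks as an additional input. This does not affect Theorem 5. The proof evaluates $f_{n_0}$ on a finite set of positive vectors $y$. On such a set,
$$
\max_iy^i=\sum_i\Big(y^i-\Lambda\sum_j\big(y^j-y^i+\vartheta1_{\{j<i\}}\big)^+\Big)^+
$$
for sufficiently small $\vartheta>0$ and then sufficiently large $\Lambda$. So the reward costs only a constant number of layers and $O(d^2)$ nodes. In particular, the theorem covers rules that compare the reward with a neural approximation of the continuation value, as in [11, 15].

**Remark 7.** The correlation matrix can be made positive definite. Replace $W^i$ by $\sqrt{1-\xi^2}\,W^i+\xi\widetilde W^i$, with additional independent Brownian motions $\widetilde W^i$. For small $\xi>0$, the rewards change arbitrarily little in $L^1$. The proof of Theorem 5 then applies with $\widetilde W_{n_0}$ sampled together with $(z,x)$.

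## 4 Upper bound

We now fix a standard option with $d,N\le s$, where $s$ is sufficiently large. In this section, *polynomial* means at most $s^c$ for an absolute constant $c$.

The log-prices $Y_n=\log S_n$ form a random walk in $\mathbb R^d$. Put $B=3000s^3$ and
$$
\bar g_n(y)=\min\{g(n,e^y)/B,\ 1\}.
$$
These functions take values in $[0,1]$ and are 2-Lipschitz for the maximum norm. Since $\mathbb E[(S^i_n)^2]\le16e^3$,
$$
\sum_{n=0}^N\mathbb E\,|g(n,S_n)-B\bar g_n(Y_n)|\le\frac{16e^3(N+1)d}{B}\le\frac1{4s}. \tag{12}
$$

### 4.1 Soft stopping decisions

Backward induction has depth proportional to $N$. We replace it by entropy-regularized policy iteration. For Bermudan options, this iteration has been studied in [6]. Its local quadratic convergence for discounted control problems is shown in [3]. What we need is that, for stopping problems, the region of quadratic convergence does not shrink with $N$.

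For $\lambda>0$, define $V^\lambda_N=\bar g_N$ and
$$
C^\lambda_n(y)=\mathbb E[V^\lambda_{n+1}(Y_{n+1})\mid Y_n=y],\qquad
V^\lambda_n=\lambda\log\big(e^{\bar g_n/\lambda}+e^{C^\lambda_n/\lambda}\big).
$$
For $\lambda=0$, use $V_n^0=\max\{\bar g_n,C_n^0\}$ instead. All these functions are 2-Lipschitz.

Given measurable soft decisions $\pi_j\colon\mathbb R^d\to[0,1]$ with $\pi_N\equiv1$, and a date $n<N$, put
$$
w_j=\pi_j(Y_j)\prod_{n<i<j}(1-\pi_i(Y_i)),\qquad
R^\lambda_n(\pi)=\sum_{j=n+1}^Nw_j\big(\bar g_j(Y_j)-\lambda\log w_j\big).
$$
The weights $w_j$ sum to one along every path. Let $\psi(u)=1/(1+e^{-u})$.

**Lemma 8.** *For all $n<N$ and $\lambda,\lambda'\ge0$,*
$$
0\le C_n^\lambda-\lambda\log(N-n)\le1\qquad\text{and}\qquad|C^\lambda_n-C_n^{\lambda'}|\le|\lambda-\lambda'|\log N. \tag{13}
$$
*Moreover, suppose that $\lambda>0$ and that $\pi_j=\psi(u_j)$ with $|u_j-(\bar g_j-C_j^\lambda)/\lambda|\le1/4$ for all $j<N$. Then*
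$$
\big|C^\lambda_n(y)-\mathbb E[R^\lambda_n(\pi)\mid Y_n=y]\big|\le\lambda/16\qquad\text{for all } y. \tag{14}
$$

*Proof.* Let $\lambda>0$ and $\pi_j^*=\psi((\bar g_j-C^\lambda_j)/\lambda)$. Denote by $\mathrm{ent}$ and $\mathrm{kl}$ the entropy and the relative entropy of Bernoulli laws. Then
$$
\pi_j\bar g_j+(1-\pi_j)C_j^\lambda+\lambda\,\mathrm{ent}(\pi_j)=V^\lambda_j-\lambda\,\mathrm{kl}(\pi_j,\pi_j^*).
$$
Evaluate this at $Y_j$, multiply by $\prod_{n<i<j}(1-\pi_i)$, take conditional expectations and sum over $n<j<N$. The value terms telescope, and the entropy terms add up to $-\sum_jw_j\log w_j$. This gives
$$
C_n^\lambda(y)-\mathbb E[R_n^\lambda(\pi)\mid Y_n=y]
=\lambda\,\mathbb E\Big[\sum_{n<j<N}\mathrm{kl}(\pi_j,\pi^*_j)\prod_{n<i<j}(1-\pi_i)\ \Big|\ Y_n=y\Big]. \tag{15}
$$
Hence $C_n^\lambda(y)=\max_\pi\mathbb E[R_n^\lambda(\pi)\mid Y_n=y]$. For $\lambda=0$, the same formula follows from backward induction. The entropy of $(w_j)$ lies in $[0,\log(N-n)]$, and uniform weights are attainable. This proves (13).

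For $\Psi(u)=\log(1+e^u)$, one has
$$
\mathrm{kl}(\psi(u),\psi(u'))=\Psi(u')-\Psi(u)-\Psi'(u)(u'-u).
$$
Also, $\Psi''(u+t)\le\psi(u+t)\le e^{|t|}\psi(u)$. So under the hypothesis of (14), Taylor's formula gives $\mathrm{kl}(\pi_j,\pi_j^*)\le\pi_j/16$. The sum in (15) is then at most $\sum_jw_j/16=1/16$. $\square$

### 4.2 Construction of the networks

**Theorem 9.** *There is an absolute constant $c$ such that, for all $k\ge2$ and $s\ge2$,*
$$
\mathrm{Net}_{k+2}(s)\le2(k+1)\,\mathrm{Thr}_k\big(e^{c\log^3s}\big).
$$
*Moreover, $\mathrm{Net}_I(s)\le e^{c\log^3s}$ for some depth $I\le c\log^2s$.*

*Proof.* By monotonicity, it suffices to treat large $s$. Put
$$
\lambda_l=8\Big(1+\frac1{16\log s}\Big)^{-l},
$$
and let $l^*$ be the first index with $\lambda_{l^*}\le1/(16Bs^3)$. Then $l^*=O(\log^2s)$, and $1/\lambda_{l^*}$ is polynomial. Let $\rho=\lambda_{l^*}/80$, and denote by $[y]$ the vector $y$ rounded down to $\rho\mathbb Z^d$. Set
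$$
D_l=\{y\in\rho\mathbb Z^d:\|y\|_\infty\le(l^*-l+1)s^2\}.
$$

*Continuation values.* For $l=0,\dots,l^*$, we construct deterministic functions $\hat C^l_n$ on $D_l$, with values of $O(\log s)$ bits, such that
$$
|\hat C^l_n-C_n^{\lambda_l}|\le\lambda_l/8\quad\text{on } D_l,\qquad n<N. \tag{16}
$$
For $l=0$, the first bound in (13) allows us to take constants.

Suppose (16) holds for $l$, and write $\lambda=\lambda_{l+1}$. By (13),
$$
|\hat C_n^l-C_n^\lambda|\le\lambda_l/8+\lambda/16\le\lambda/5\quad\text{on } D_l.
$$
For $j<N$, define
$$
\pi_j(y)=\psi\Big(\frac{\bar g_j([y])-\hat C^l_j([y])}{\lambda}\Big)\quad\text{if }[y]\in D_l,
$$
and $\pi_j(y)=\pi^*_j(y)$ otherwise. Rounding changes $\bar g_j-C_j^\lambda$ by at most $4\rho\le\lambda/20$. So (14) applies.

Draw $J$ independent copies $Y^{(i)}$ of $Y$. For $n<N$ and $y\in D_{l+1}$, average $R_n^\lambda(\pi)$ over the paths
$$
\big(y+Y^{(i)}_j-Y^{(i)}_n\big)_{j\ge n},\qquad i=1,\dots,J.
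$$
We have $0\le R^\lambda_n\le1+8\log s$, and $\log(N|D_{l+1}|)$ is polynomial. By Hoeffding's inequality and a union bound, there is a polynomial $J$ such that, with probability at least $3/4$, all these averages are within $\lambda/32$ of their means. With probability at least $3/4$, all sampled differences also satisfy $\|Y_j^{(i)}-Y_n^{(i)}\|_\infty\le s^2-1$.

Fix samples with both properties. The rounded points of the paths then lie in $D_l$, so $\pi^*$ is never evaluated. Let $\hat C_n^{l+1}(y)$ be the average, computed to precision $\lambda/32$ as described next. Together with (14), this proves (16) for $l+1$.

*Circuits.* To compute $\hat C^{l+1}_n(y)$, one first forms the points $y+[Y_j^{(i)}-Y_n^{(i)}]$ by adding constants. One then evaluates the functions $\hat C^l_j$ at these polynomially many points.

The remaining work consists of a constant number of stages of maxima, sums and scalar functions, if the weights are obtained from
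$$
\log w_j=\log\pi_j+\sum_{n<i<j}\log(1-\pi_i).
$$
All intermediate values, and the Lipschitz constants of all operations on the relevant ranges, are polynomial. So $O(\log s)$ bits give the required precision. A function of $O(\log s)$ bits has a circuit of depth two and polynomial size, given by its table. By (F1), this remaining work is therefore done in constant threshold depth and polynomial size.

Each round thus adds $O(1)$ to the threshold depth and multiplies the size by $s^{O(1)}$. Alternatively, by (F2), it adds $O(\log s)$ to the depth of a circuit of fan-in two. Consequently, the bits of $\hat C^{l^*}_n$ have threshold circuits of depth $O(\log^2s)$ and size $e^{O(\log^3s)}$. They also have formulas of size $e^{O(\log^3s)}$.

*Decisions.* At a date $n<N$ with $[Y_n]\in D_{l^*}$, stop if $\bar g_n([Y_n])$, computed to precision $\lambda_{l^*}$, is at least $\hat C_n^{l^*}([Y_n])$. If $[Y_n]\notin D_{l^*}$, continue.

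By (13) and (16), this decision can be suboptimal for the rewards $\bar g$ only if
$$
|\bar g_n(Y_n)-C_n^0(Y_n)|\le2s\lambda_{l^*}\qquad\text{or}\qquad[Y_n]\notin D_{l^*}.
$$
The second event has probability at most $e^{-s}$. By backward induction, the loss of a rule is at most the sum over all dates of the expectation of $|\bar g_n-C^0_n|$ on the event of a suboptimal decision. In view of (12), the loss for the original option is at most
$$
\frac1{4s}+BN\big(2s\lambda_{l^*}+e^{-s}\big)\le\frac1{2s}.
$$

The decision is a function of the polynomially many bits $1_{\{S^i_n\ge e^{j\rho}\}}$ with $|j|\rho\le s^2+1$. These bits determine the binary digits of $[Y_n]/\rho$ in constant depth. So the decision has circuits and formulas of the sizes found above.

*Networks.* Consider a threshold circuit of depth $k$ and size $q$ for such a decision. In a first hidden layer, replace each input bit by a steep ramp, which is a difference of two ReLU nodes. The ramps can be chosen to equal the bits outside an event of arbitrarily small probability. In particular, we can keep the additional loss below $1/(2s)$.

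On Boolean inputs, a threshold gate equals $u^+-(u-1)^+$ for a suitable affine function $u$. Bits also pass unchanged through ReLU nodes. Thus the circuit yields a network with $k+1$ hidden layers of at most $2q$ nodes each.

Applying this to the smallest depth-$k$ circuits for our formulas gives the first claim. Applying it to the circuits of depth $O(\log^2s)$ gives the second. $\square$

We call a function of $s$ *quasi-polynomial* if it is bounded by $\exp((\log s)^{O(1)})$ for large $s$. This class is closed under products and composition. Theorems 5 and 9 therefore yield the following.

**Corollary 10.**

1. *If $\mathsf{TC}^0\ne\mathsf{NC}^1$, then $\mathrm{Net}_I$ is not polynomially bounded for any depth $I$. That is, networks of fixed depth do not overcome the curse of dimensionality for Bermudan max-call options.*
2. *$\mathrm{Net}_I$ is quasi-polynomial for some $I$ if and only if $\mathrm{Thr}_k$ is quasi-polynomial for some $k$.*
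3. *Suppose that for every $k$ there is an $a>0$ with $\mathrm{Thr}_k(s)\ge\exp(s^a)$ for all large $s$. Then for every $I$ there is an $a'>0$ with $\mathrm{Net}_I(s)\ge\exp(s^{a'})$ for all large $s$.*

**Remark 11.** These are worst-case statements in which $d$, $N$ and $1/\varepsilon$ grow together. The options of Section 3 have highly correlated assets and many exercise dates. So the corollary is consistent with the accuracy observed in [2] for independent assets and $N=9$. It shows that, unless $\mathsf{TC}^0=\mathsf{NC}^1$, this accuracy cannot be explained by a polynomial bound at fixed depth that holds throughout the Black–Scholes model.
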